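# Bias of post double Lasso with strong controls: A sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Post double Lasso is known to be biased when the relevant controls are too weak to be selected. We ask whether it is safe when they are few and strong. For the incoherent designs of Wüthrich and Zhu (2023), we find the exact size of the regularization parameter at which the answer changes. Above it, inference is valid on every such design, without restricted or sparse eigenvalue conditions. Below it, coverage can tend to zero at fixed coefficients. When the number of controls is proportional to the sample size, the recommended parameter already fails with one relevant control and correlations of 0.42, or with ten and correlations of 0.037. We derive the leading term of the bias, which is of order $(\log p)^{3/2}$ standard errors. It can survive both a 50% increase of the penalty and the inclusion of the true controls. A simple rule for choosing among Lasso models removes it.

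**Keywords:** Lasso, post double Lasso, omitted variable bias, over-selection, incoherence, size distortions

**JEL codes:** C21, C52, C55

## 1 Introduction

Post double Lasso (Belloni, Chernozhukov and Hansen, 2014, henceforth BCH) is a standard tool for inference with many controls. Wüthrich and Zhu (2023, henceforth WZ) show that it can have a large omitted variable bias when the relevant coefficients are about as small as the regularization parameter. They also identify a safe regime, in which controls with large coefficients are selected and the bias disappears. Their theory, however, divides the regularization parameter by an incoherence constant $\phi$ that depends on the unknown set of relevant controls. The choice recommended for practice has no such factor. This paper asks how large the parameter must be for strong controls to be safe.

We work with the model
$$
Y=D\alpha^*+X\beta^*+\eta,\qquad D=X\gamma^*+v, \tag{1}
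$$
where $X$ is an $n\times p$ matrix of controls, $k$ of which are relevant, and $\log p/\log n\to d\in(1/2,\infty)$. Each Lasso step uses the parameter $c\sigma\sqrt{2\log p/n}$, where $\sigma$ is the noise level in that step. BCH recommend $c=1.1$. We show that the dividing line for valid inference on the designs of WZ is
$$
\frac{c\,\phi}{\sqrt{1-(1-\phi)^2/k}}\;>\;\sqrt{1-\frac1{2d}}. \tag{2}
$$

If (2) holds, confidence intervals are asymptotically valid, uniformly over these designs and over the coefficients. This includes a range of penalties in which the Lasso can select polynomially many irrelevant controls.

If (2) is reversed, the method fails in a Gaussian population where the irrelevant controls are noisy proxies for the relevant ones. Both Lasso steps drop every relevant control, although the coefficients do not shrink with $n$. In their place they select about $\sqrt{n\log p}$ proxies, namely those most correlated with the errors. The $t$-statistic then diverges at the rate $(\log p)^{3/2}$, with a constant that we compute. For bounded sparse coefficients, no design produces a faster rate.

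To our knowledge, neither the threshold nor this failure of post double Lasso has been established before. The bias in WZ arises from weak coefficients and is asymptotically negligible when $k$ is fixed. Hué et al. (2025) and Chetverikov, Sørensen and Tsyvinski (2026) propose ways to reduce the bias of double Lasso methods. Kolesár, Müller and Roelsgaard (2023) question sparsity itself, which holds in our example with $k=1$. There is no conflict with the theorem of BCH, whose sparse eigenvalue condition excludes a common component in many controls.

Our analysis builds on several earlier ideas. The Lasso is known to select poorly under factor structures (e.g., Fan, Ke and Wang, 2020). The closest construction is Example 2 of Dalalyan, Hebiri and Lederer (2017), where columns with a common component force slow prediction rates. That example has $k=2$ and $\phi=0$, and it does not concern inference; van de Geer (2017) gives related noiseless examples. Chernozhukov, Hansen and Spindler (2015) observe in simulations of stepwise regression that spuriously selected variables cause bias. Finally, the primal-dual witness argument of Wainwright (2009) excludes all irrelevant controls when the left side of (2) exceeds one. Our positive result extends below that level.

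## 2 Lasso and post double Lasso

The Lasso regression of a vector $y$ on $X$ is
$$
\hat\theta\in\arg\min_\theta\ \frac1{2n}|y-X\theta|_2^2+\lambda|\theta|_1 . \tag{3}
$$
Model (1) has the reduced form $Y=X\pi^*+u$, where $\pi^*=\beta^*+\alpha^*\gamma^*$ and $u=\eta+\alpha^*v$.

**Assumption 1.** The errors $\eta\sim\mathcal N(0,\sigma_\eta^2I_n)$ and $v\sim\mathcal N(0,\sigma_v^2I_n)$ are independent of each other and of $X$. The parameters $\alpha^*$, $\sigma_\eta>0$ and $\sigma_v>0$ are fixed. The supports of $\beta^*$ and $\gamma^*$ lie in a set $K$ of size $k\ge1$, and $\log p/\log n\to d\in(1/2,\infty)$.

Write $\sigma_u^2=\sigma_\eta^2+\alpha^{*2}\sigma_v^2$. Post double Lasso applies (3) to $Y$ and to $D$ with
$$
\lambda_1=c\sigma_u\sqrt{2\log p/n},\qquad \lambda_2=c\sigma_v\sqrt{2\log p/n}. \tag{4}
$$
Here $c>1$ is a constant, or a deterministic sequence converging to such a constant. Let $\hat I_1$ and $\hat I_2$ be the two supports. The estimator $\tilde\alpha$ is the coefficient on $D$ in the OLS regression of $Y$ on $D$ and the controls in $\hat I_1\cup\hat I_2$.

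Confidence intervals use the classical standard error from this regression. Our benchmarks are
$$
\sigma_{\tilde\alpha}=\frac{\sigma_\eta}{\sigma_v\sqrt n},\qquad W_n=\frac{v^T\eta}{\sigma_v\sigma_\eta\sqrt n}\ \overset{d}{\to}\ \mathcal N(0,1).
$$
By bias we mean the leading term, in probability, of $(\tilde\alpha-\alpha^*)/\sigma_{\tilde\alpha}-W_n$.

## 3 Numerical example

We begin with a design in which one Lasso step can be solved by hand. Let $e_1,\dots,e_p$ be orthonormal. Set $X_1=\sqrt n\,e_1$ and $X_j=\sqrt n\,(re_1+be_j)$ for $j\ge2$, where $0\le r<1$ and $b=\sqrt{1-r^2}$. Let $y=X_1+\varepsilon$ with standard normal errors, and write $z_j=e_j^T\varepsilon$, $t=\sqrt n\lambda$ and $\psi=(1-r)/b$.

If $\hat\theta_1>0$, the residual has coordinate $t$ along $e_1$. The Karush–Kuhn–Tucker (KKT) conditions then confine its coordinate along each other $e_j$ to $[-t/\psi,\,t\psi]$. Shrinking the first coefficient has therefore lowered the selection threshold for the other controls from $t$ to $t\psi$. Solving the KKT conditions shows that $\hat\theta_1>0$ if and only if
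$$
\sqrt n+z_1-t-\frac rb\sum_{j\ge2}\big[(z_j-t\psi)_+-(-z_j-t/\psi)_+\big]>0. \tag{5}
$$

Take $(n,p)=(500,200)$ as in WZ, and $t=4$, which is approximately the BCH choice $1.1\,\Phi^{-1}(1-0.05/(2p))$. For $r=0$, the left side of (5) has mean $18.4$ and standard deviation $1$. For $r=0.9$, it has mean $-21.6$ and standard deviation $8.3$. By Cantelli's inequality, a control whose $t$-statistic in the true model is about 22 then fails to receive a positive coefficient with probability at least $0.86$.

Raising the penalty to $t=10$ gives mean $10.8$ and standard deviation $1.7$, so the control returns. It was lost because the penalty was too small.

## 4 Theoretical analysis

For $S\subseteq\{1,\dots,p\}$, let $P_S$ be the projection onto the span of $X_S$, and let $M_S=I_n-P_S$. We write $\bar\Phi=1-\Phi$.

### 4.1 A bound on the Lasso's over-selection

**Assumption 2.** The design is fixed, and $|X_j|_2^2=n$ for all $j$. For constants $\Lambda>0$ and $\phi\in(0,1]$, the smallest eigenvalue of $X_K^TX_K/n$ is at least $\Lambda$, and
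$$
a_j:=\big|(X_K^TX_K)^{-1}X_K^TX_j\big|_1\le1-\phi\quad\text{for all }j\notin K .
$$

Let $b_j=|M_KX_j|_2/\sqrt n$; these distances also appear as weights in Dalalyan et al. (2017). Define
$$
\psi(X)=\min_{j\notin K}\frac{1-a_j}{b_j}\ \ge\ \phi .
$$
WZ additionally assume $X_K^TX_K=nI_k$. In that case $b_j^2\le1-a_j^2/k$. Since $(1-a)/\sqrt{1-a^2/k}$ is decreasing on $[0,1)$,
$$
\psi(X)\ge\psi_k(\phi):=\frac{\phi}{\sqrt{1-(1-\phi)^2/k}} . \tag{6}
$$

The following finite sample bound holds for every penalty level.

**Lemma 1 (Over-selection).** *Let Assumption 2 hold and $p\ge3$. Let $y=X\theta^*+\varepsilon$, where $\theta^*$ is supported in $K$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. Let $\hat\theta$ solve (3) with support $\hat I$, and let $\theta^o$ solve (3) over the vectors supported in $K$. Put*
$$
\Delta=-2p\log\big\{1-2\bar\Phi\big(\sqrt n\,\lambda\psi(X)/\sigma\big)\big\}.
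$$
*Then*
$$
\mathbb E|X(\hat\theta-\theta^o)|_2^2\le\sigma^2\Delta,\qquad \mathbb E\operatorname{rank}(X_{\hat I})\le3k+10\Delta\log p .
$$

The lemma places no restriction on the dependence among the residualized controls $M_KX_j$. Under (4), we have $\Delta\le4p^{1-c^2\psi(X)^2}$ for large $p$. This yields the positive half of the threshold.

**Proposition 1 (Validity above the threshold).** *Let Assumptions 1 and 2 hold. Suppose that $k\log p=o(\sqrt n)$ and $\liminf c\psi(X)>\sqrt{1-1/(2d)}$. Then, uniformly over $\beta^*$ and $\gamma^*$ supported in $K$,*
$$
\frac{\tilde\alpha-\alpha^*}{\sigma_{\tilde\alpha}}=W_n+O_P\!\left(\frac{k\log p+p^{1-c^2\psi(X)^2}\log^2p}{\sqrt n}\right)=W_n+o_P(1),
$$
*and the coverage of the confidence interval tends to its nominal level.*

### 4.2 The bias below the threshold

**Assumption 3.** The number $k$ is fixed, and $X_K^TX_K/n=I_k+O_P(n^{-1/2})$. For a constant $r\in(0,1/k)$ and $b=\sqrt{1-kr^2}$,
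$$
X_j=r\sum_{l\in K}X_l+b\,\xi_j,\qquad j\notin K,
$$
where the $\xi_j$ are i.i.d. $\mathcal N(0,I_n)$ and independent of $X_K$. For all $l\in K$, $\beta_l^*=\beta_0$ and $\gamma_l^*=\gamma_0$. These constants satisfy $\gamma_0\ne0$ and $\pi_0:=\beta_0+\alpha^*\gamma_0\ne0$.

The matrix $X_K$ may be deterministic or have i.i.d. standard normal entries. In the second case the data are an i.i.d. Gaussian sample, and $r$ is the largest correlation between two controls. The population incoherence constant is $1-kr$, and the population value of $\psi(X)$ is
$$
\psi=(1-kr)/b=\psi_k(1-kr).
$$
Thus this design attains the bound (6).

The next result allows data-driven penalties. Fix $\bar c>1$. Call a penalty $\sum_j\lambda_j|\theta_j|$ *admissible* if
$$
\lambda_j=c\sigma\sqrt{2\log p/n}\,(1+\omega_j),\qquad 1\le c\le\bar c,\qquad \max_j|\omega_j|\le(\log n)^{-4},
$$
where $\sigma$ is $\sigma_u$ or $\sigma_v$ according to the step. Both $c$ and the $\omega_j$ may depend on the data and differ between the steps. Define
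$$
\bar\pi=\frac{|\pi_0|}{\sigma_u},\qquad\bar\gamma=\frac{|\gamma_0|}{\sigma_v},\qquad\rho=\frac{\alpha^*\sigma_v}{\sigma_u}\in(-1,1),\qquad\tau_n=\sqrt{2\log(p/\sqrt n)} .
$$

**Proposition 2 (Bias below the threshold).** *Let Assumptions 1 and 3 hold, and suppose that $\bar c\psi<\sqrt{1-1/(2d)}$. The following statements hold uniformly over admissible penalties.*

*(i) With probability tending to one, $(\hat I_1\cup\hat I_2)\cap K=\emptyset$. Moreover,*
$$
\frac{|\hat I_1|}{\sqrt n\,\tau_n}\overset{P}{\to}\frac br\,\bar\pi,\qquad\frac{|\hat I_2|}{\sqrt n\,\tau_n}\overset{P}{\to}\frac br\,\bar\gamma .
$$

*(ii) There is a random variable $B_n$, not depending on the penalties, such that*
$$
\frac{\tilde\alpha-\alpha^*}{\sigma_{\tilde\alpha}}=W_n+B_n+o_P(1),\qquad
\frac{B_n}{\tau_n^3}\overset{P}{\to}\frac br\,\frac{\bar\pi\bar\gamma}{\bar\pi+\bar\gamma}\sqrt{1-\rho^2}\,\big\{\operatorname{sgn}(\pi_0\gamma_0)-\rho\big\}. \tag{7}
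$$
*The limit is non-zero, and the coverage of the confidence interval tends to zero.*

*(iii) If the controls in $K$ are added to the final regression, the resulting estimator $\tilde\alpha_K$ satisfies*
$$
\frac{\tilde\alpha_K-\alpha^*}{\sigma_{\tilde\alpha}\,\tau_n^3}\overset{P}{\to}-\frac br\,\bar\pi\,\rho\sqrt{1-\rho^2}.
$$

**Remark 1.** Standardizing the columns amounts to $\max_j|\omega_j|=O_P(\sqrt{\log n/n})$ and is therefore covered. For Gaussian $X_K$, so are the BCH loadings $(n^{-1}\sum_iX_{ij}^2\hat\varepsilon_i^2)^{1/2}$, provided that the preliminary residuals satisfy $|\hat\varepsilon-\varepsilon|_2^2=O_P(n^{1-x})$ for some $x>0$. Indeed, these differ from the loadings based on the true errors $\varepsilon$ by at most $\max_{i,j}|X_{ij}|\,|\hat\varepsilon-\varepsilon|_2/\sqrt n$. The latter equal $\sigma+O_P(n^{-1/4})$ uniformly in $j$.

### 4.3 Implications of the theoretical results

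Let $\mathcal X_n(k,\phi)$ be the class of designs that satisfy Assumption 2 with $X_K^TX_K=nI_k$.

**Proposition 3 (Sharp threshold).** *Let Assumption 1 hold, fix $k$ and $\phi\in(0,1)$, and use the penalties (4). If (2) holds, coverage tends to the nominal level uniformly over $\mathcal X_n(k,\phi)$ and over all coefficients supported in $K$. If the reverse strict inequality holds, coverage tends to zero along a sequence of designs in $\mathcal X_n(k,\phi)$, with non-zero coefficients that do not depend on $n$.*

There are three ranges of the penalty.

**Range (i): $c\psi_k(\phi)>1$.** With probability tending to one, no irrelevant control is selected. The penalty in the theory of WZ has $c>2/\phi$ and lies in this range.

**Range (ii): $\sqrt{1-1/(2d)}<c\psi_k(\phi)<1$.** The Lasso can select polynomially many irrelevant controls, as the design of Section 3 shows. Inference nevertheless remains valid.

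**Range (iii): $c\psi_k(\phi)<\sqrt{1-1/(2d)}$.** Strong controls can be omitted in both steps, and coverage can tend to zero.

The table reports the correlation $r$ above which the design of Assumption 3 falls in Range (iii) when $p$ is proportional to $n$.

| Relevant controls | $c=1.1$ | $c=1.65$ | $c=2$ |
|---|---|---|---|
| $k=1$ | 0.415 | 0.690 | 0.778 |
| $k=5$ | 0.073 | 0.117 | 0.132 |
| $k=10$ | 0.036 | 0.058 | 0.065 |

These thresholds are asymptotic, and very large samples may be needed to see the failure close to them. Section 3 shows that the relevant control is lost at ordinary sample sizes when the correlation is high.

Proposition 2 also bears on two safeguards recommended by WZ. The first is to check whether the estimate is stable when the penalties are raised by 50%. If $r$ exceeds the entry for $c=1.65$, then (7) holds at both penalty levels with the same $B_n$. The two estimates differ by $o_P(\sigma_{\tilde\alpha})$, so the check is passed while both intervals miss $\alpha^*$.

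The second safeguard is to add controls suggested by prior knowledge. By part (iii), even adding exactly the right controls leaves a bias of the same order whenever $\alpha^*\ne0$.

### 4.4 An additional result for arbitrary designs

The order of the bias in (7) is the largest possible.

**Proposition 4 (Upper bound).** *Let Assumption 1 hold with $k$ fixed and $|\beta^*|_1+|\gamma^*|_1=O(1)$, and use the penalties (4). For every sequence of designs with $|X_j|_2^2=n$,*
$$
(\tilde\alpha-\alpha^*)/\sigma_{\tilde\alpha}=O_P\big((\log p)^{3/2}\big).
$$

## 5 A recommendation for empirical practice

Condition (2) involves the unknown $\phi$, but it can be bypassed by comparing the fit of models obtained at larger penalties. In each of the two steps, with response $y$ and with $\lambda$ given by (4), proceed as follows.

1. Compute the Lasso supports at $\lambda,\ 1.5\lambda,\ 1.5^2\lambda,\dots$ until the support is empty.
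2. Among these supports, keep a set $I$ that minimizes $n^{-1}|M_Iy|_2^2+\lambda^2\operatorname{rank}(X_I)$.

Then run the final regression on the union of the two retained sets. The criterion is the risk inflation criterion of Foster and George (1994), with its penalty multiplied by $c^2$. In an orthogonal design it almost surely retains the support at $\lambda$, so the estimate is unchanged.

**Proposition 5 (Validity for every $\phi$).** *Let Assumptions 1 and 2 hold, with any fixed $\phi>0$ and $c>1$, and suppose that $k\log p=o(\sqrt n)$. The modified estimator $\check\alpha$ satisfies*
$$
(\check\alpha-\alpha^*)/\sigma_{\tilde\alpha}=W_n+O_P(k\log p/\sqrt n)
$$
*uniformly over the coefficients, and its coverage tends to the nominal level. The same holds if $\sigma_u$ and $\sigma_v$ are replaced by consistent estimators.*

The rule removes the bias studied here. It does not address the bias from weak controls found by WZ, which is part of the remainder term.

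## 6 Conclusion

Sparsity, strong coefficients and incoherence do not suffice for valid inference with post double Lasso at the recommended penalty. Condition (2) gives the penalty that does suffice, and (7) gives the bias that can occur below it.

Our results assume Gaussian homoscedastic errors. Proposition 1, like the theory of WZ, also treats the noise levels in the penalties as known. We have not analyzed equality in (2) or the debiased Lasso.

## Appendix A. Proofs

### A.1 Preliminaries

Let $Z=X/\sqrt n$. When studying one Lasso step, we divide the response by $\sigma$ and multiply the coefficients by $\sqrt n/\sigma$. The model becomes $y=Z\theta^*+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_n)$. The objective becomes $\frac12|y-Z\theta|_2^2+t|\theta|_1$ with $t=\sqrt n\lambda/\sigma$.

We use four published results.

**(F1)** The Lasso fit $Z\hat\theta$ is unique and is a 1-Lipschitz function of $y$. For the support $\hat I$ of any solution, $\mathbb E\,\varepsilon^TZ\hat\theta=\mathbb E\operatorname{rank}(Z_{\hat I})$ (Tibshirani and Taylor, 2012, Lemmas 1 and 3 and Theorem 2).

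**(F2)** For centered, jointly normal variables $U_j$, $\mathbb P(|U_j|\le x_j\text{ for all }j)\ge\prod_j\mathbb P(|U_j|\le x_j)$ (Šidák, 1967).

**(F3)** The squared 2-Wasserstein distance between a probability measure and the standard Gaussian measure is at most twice its relative entropy with respect to that Gaussian measure (Talagrand, 1996).

**(F4)** If an $n\times m$ matrix, $m\le n$, has i.i.d. $\mathcal N(0,1/n)$ entries, its singular values lie within $\sqrt{m/n}+x$ of one with probability at least $1-2e^{-nx^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

Let $g$ be standard normal on a Euclidean space. Let $\mathcal C$ be an intersection of at most $p$ centered slabs, each of half-width at least $x$. Apply (F3) to the law of $g$ conditioned on $\mathcal C$, whose relative entropy is $-\log\mathbb P(g\in\mathcal C)$. Together with (F2), this gives
$$
\mathbb E\operatorname{dist}(g,\mathcal C)^2\le-2\log\mathbb P(g\in\mathcal C)\le-2p\log\{1-2\bar\Phi(x)\}. \tag{8}
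$$

Next, fix $\vartheta>2$ and put $\zeta=\log\sum_J\exp(|P_J\varepsilon|_2^2/\vartheta-|J|\log p)$. The sum runs over all sets $J$ of linearly independent columns, including the empty set, so $\zeta\ge0$. There are at most $p^m/m!$ such sets of size $m$, and $\mathbb E\exp(\chi^2_m/\vartheta)=(1-2/\vartheta)^{-m/2}$. The definition of $\zeta$ and Jensen's inequality yield
$$
|P_S\varepsilon|_2^2\le\vartheta\{\operatorname{rank}(Z_S)\log p+\zeta\}\ \text{ for all }S,\qquad\mathbb E\zeta\le(1-2/\vartheta)^{-1/2}. \tag{9}
$$

**Lemma 2.** *Let Assumption 1 hold. Let $\hat\alpha_S$ be the OLS estimator with a data-dependent set $S$ of controls, and put*
$$
R=|M_SX\pi^*|_2^2+|M_SX\gamma^*|_2^2+\{\operatorname{rank}(X_S)+k\}\log p .
$$
*If $R=o_P(n)$, then $(\hat\alpha_S-\alpha^*)/\sigma_{\tilde\alpha}=W_n+O_P(R/\sqrt n)$, and the classical standard error is $\sigma_{\tilde\alpha}(1+o_P(1))$.*

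*Proof.* Let $\tilde Y=Y-D\alpha^*$. The vectors
$$
M_SD-v=M_SX\gamma^*-P_Sv,\qquad M_S\tilde Y-\eta=M_SX(\pi^*-\alpha^*\gamma^*)-P_S\eta
$$
lie in the span of $X_{S\cup K}$. By (9), they have norms $O_P(\sqrt R)$, as do $P_{S\cup K}v$ and $P_{S\cup K}\eta$. Hence $D^TM_SD$, $D^TM_S\tilde Y$ and $\tilde Y^TM_S\tilde Y$ differ by $O_P(R)$ from $v^Tv$, $v^T\eta$ and $\eta^T\eta$, respectively.

Both claims follow, because $\hat\alpha_S-\alpha^*=D^TM_S\tilde Y/D^TM_SD$ and the residual sum of squares is $\tilde Y^TM_S\tilde Y-(D^TM_S\tilde Y)^2/D^TM_SD$. ∎

### A.2 Lemma 1 and Proposition 1

The KKT conditions for $\theta^o$ give, for a subgradient $s$ of $|\cdot|_1$ at $\theta^o_K$,
$$
y-Z\theta^o=M_K\varepsilon+tZ_K(Z_K^TZ_K)^{-1}s. \tag{10}
$$
Define
$$
\mathcal C=\{w:\ Z_K^Tw=0,\ |Z_j^Tw|\le t(1-a_j)\text{ for all }j\notin K\},
$$
and let $w$ be the point of $\mathcal C$ closest to $M_K\varepsilon$.

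Consider the modified response $y'=y-M_K\varepsilon+w$. The residual $y'-Z\theta^o$ has inner products $ts$ with the columns of $Z_K$. Its inner product with any other column is at most $t(1-a_j)+ta_j=t$ in absolute value. Thus $\theta^o$ solves the unrestricted Lasso for $y'$. By (F1),
$$
|Z(\hat\theta-\theta^o)|_2\le|y-y'|_2=\operatorname{dist}(M_K\varepsilon,\mathcal C).
$$
Within the range of $M_K$, the slabs defining $\mathcal C$ have half-widths $t(1-a_j)/b_j\ge t\psi(X)$. The first bound of Lemma 1 now follows from (8).

Let $\bar m=\mathbb E\operatorname{rank}(Z_{\hat I})$. Apply (F1) to $Z$ and to $Z_K$, and then use the Cauchy–Schwarz inequality and (9) with $\vartheta=4$:
$$
\bar m\le k+\mathbb E\,\varepsilon^TZ(\hat\theta-\theta^o)\le k+\big(\Delta\,\mathbb E|P_{\hat I\cup K}\varepsilon|_2^2\big)^{1/2}\le k+\{10(\bar m+k)\Delta\log p\}^{1/2}.
$$
The square root is at most $(\bar m+k)/2+5\Delta\log p$. Rearranging proves the second bound.

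For Proposition 1, let $S=\hat I_1\cup\hat I_2$. In either step, (10) gives
$$
|M_SZ\theta^*|_2\le|Z(\hat\theta-\theta^*)|_2\le|Z(\hat\theta-\theta^o)|_2+|P_K\varepsilon|_2+t\sqrt{k/\Lambda}.
$$
Lemma 1 and $2\bar\Phi(x)\le e^{-x^2/2}$ therefore give $R=O_P(k\log p+p^{1-c^2\psi(X)^2}\log^2p)$, uniformly in the coefficients. This is $o_P(\sqrt n)$ because $\sqrt n=p^{1/(2d)+o(1)}$. Lemma 2 completes the proof. ∎

### A.3 Proposition 2

#### Preliminary

Put
$$
L=\log n,\qquad N=\sqrt{nL},\qquad\delta=\sqrt{NL/n},\qquad\ell=L^{-5/2},
$$
so that $\delta\sqrt N=L$. All stochastic orders below are uniform over the indices $j$ and over admissible penalties. Inequalities are asserted on events whose probability tends to one.

Let $f=\sum_{l\in K}Z_l$, $g_j=\xi_j/\sqrt n$, $G=(g_j)_{j\notin K}$ and $\kappa=r/b$. Then $Z_j=b(\kappa f+g_j)$ for $j\notin K$, and $Z_l^Tf=1+O_P(n^{-1/2})$ for $l\in K$. For every constant $C$,
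$$
\max_{J\subseteq K^c,\ |J|\le CN}\ \big\{\|G_J^TG_J-I\|_2+\|Z_K^TG_J\|_2\big\}=O_P(\delta). \tag{11}
$$
The first term is bounded by (F4) and a union bound over $J$. The second is bounded using $\max_{l,j}|Z_l^Tg_j|=O_P(\sqrt{L/n})$.

Steps 1–3 treat one Lasso step. After changing the sign of the response if necessary, $y=Af+\varepsilon$, where $A=\sqrt n\bar\pi$ or $A=\sqrt n\bar\gamma$. The penalty is $\sum_jt_j|\theta_j|$, with $t_j=t+O(L^{-7/2})$ and $t=c\sqrt{2\log p}$.

#### Main proof

**Step 1: An approximate solution that does not depend on the penalty.** Let $z_j=g_j^T\varepsilon$. Given $\varepsilon$, the $z_j$ are i.i.d. centered normal with variance $|\varepsilon|_2^2/n=1+O_P(n^{-1/2})$. In particular, $\max_j|z_j|\le(1+o_P(1))\sqrt{2\log p}$.

Let $\tau$ solve $(p-k)\int_\tau^\infty\bar\Phi(x)\,dx=A/\kappa$. Then $\tau/\tau_n\to1$, and $\tau$ is of order $\sqrt L$. Mills' ratio and Chebyshev's inequality, applied conditionally on $\varepsilon$, give for each fixed $x$
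$$
\#\{j:z_j>\tau+x/\tau\}=(e^{-x}+o_P(1))\frac{\tau A}{\kappa},\qquad\sum_j(z_j-\tau-x/\tau)_+=(e^{-x}+o_P(1))\frac A\kappa. \tag{12}
$$

Define $\tau^\circ$ by $\sum_j(z_j-\tau^\circ)_+=A/\kappa$, and set
$$
w_j^\circ=(z_j-\tau^\circ)_+,\qquad S^\circ=\{j:z_j>\tau^\circ\},\qquad T=\{j:z_j>\tau-1/\tau\}.
$$
By (12), $\tau^\circ=\tau+o_P(1/\tau)$ and $|S^\circ|=(1+o_P(1))\tau A/\kappa$. Moreover, $S^\circ\subseteq T$, and $|T|$ is at most a constant multiple of $N$. Since $|w^\circ|_1=A/\kappa$, both $|w^\circ|_2^2$ and $z^Tw^\circ$ are $O_P(N)$.

Cover $[\tau-1/\tau,\tau+1/\tau]$ by $O(L^2)$ intervals of length $\ell$. The conditional expected number of $z_j$ in each is of order $N\tau\ell$, that is, of order $\sqrt nL^{-3/2}$. Chebyshev's inequality and a union bound give, for every constant $C$,
$$
\#\{j:|z_j-\tau^\circ|\le C\ell\}=O_P(\sqrt nL^{-3/2}). \tag{13}
$$

We also need
$$
|G^TGw^\circ-w^\circ|_\infty+|Z_K^TGw^\circ|_\infty=O_P(\delta). \tag{14}
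$$
To prove this, write $g_j=z_j\varepsilon/|\varepsilon|_2^2+g_j^\perp$. Given $\varepsilon$, the $g_j^\perp$ are independent of each other and of $z$, and hence of $w^\circ$. We have
$$
g_j^TGw^\circ-w_j^\circ=\frac{z_j\,z^Tw^\circ}{|\varepsilon|_2^2}+w_j^\circ\big(|g_j^\perp|_2^2-1\big)+\sum_{i\ne j}w_i^\circ\,(g_j^\perp)^Tg_i^\perp .
$$
The first two terms are $O_P(L/\sqrt n)$. Given $(\varepsilon,z,g_j^\perp)$, the third is centered normal with variance at most $|g_j^\perp|_2^2|w^\circ|_2^2/n=O_P(N/n)$. Its maximum over $j$ is therefore $O_P(\delta)$. The same decomposition of $Gw^\circ$ bounds $Z_l^TGw^\circ$, which proves (14).

**Step 2: A restricted Lasso.** Minimize the Lasso objective over $\theta_j=w_j/b\ge0$ for $j\in T$, with all other coefficients zero. By (11), $Z_T$ has full column rank, so the minimizer $w$ is unique. Put
$$
h=w-w^\circ,\qquad m=-\kappa\sum_jh_j,\qquad q=\sum_jh_j(\kappa f+g_j)=Gh-mf .
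$$
Because $\kappa\sum_jw_j^\circ=A$, the residual is $\hat e=\varepsilon-Gw^\circ-q$.

The point $w^\circ$ is feasible, so the first-order condition at $w$ gives $q^T\hat e\ge\sum_jh_jt_j/b$. Equivalently,
$$
|q|_2^2\le\sum_jh_j\,g_j^T(\varepsilon-Gw^\circ)-m\,f^T(\varepsilon-Gw^\circ)-\sum_jh_jt_j/b .
$$
By (14), $g_j^T(\varepsilon-Gw^\circ)=\min(z_j,\tau^\circ)+O_P(\delta)$ and $f^T(\varepsilon-Gw^\circ)=O_P(1)$. Whenever $z_j<\tau^\circ$, we have $h_j=w_j\ge0$. Hence $\sum_jh_j\min(z_j,\tau^\circ)\le-\tau^\circ m/\kappa$. It follows that
$$
|q|_2^2\le O_P(\sqrt L)\,|m|+O_P(L^{-7/2})\,|h|_1 .
$$
On the other hand, (11) gives $|q|_2^2\ge(m^2+|h|_2^2)/2$. Since $|h|_1\le\sqrt{|T|}\,|h|_2$, we obtain
$$
|m|+|h|_2=O_P(L^{-7/2}\sqrt N). \tag{15}
$$

Apply (11) to the sets $T\cup\{j\}$, and use (14), (15) and $\delta\sqrt N=L$. This yields
$$
g_j^T\hat e=z_j-w_j+O_P(\ell)\ \ (j\notin K),\qquad Z_l^T\hat e=Z_l^T\varepsilon+mZ_l^Tf+O_P(\ell)\ \ (l\in K). \tag{16}
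$$
With $\hat\tau=t/b-\kappa f^T\hat e$, the first relation becomes
$$
(Z_j^T\hat e-t_j)/b=z_j-\hat\tau-w_j+O_P(\ell),\qquad j\notin K. \tag{17}
$$
For $j\in T$, the left side is non-positive, and it is zero if $w_j>0$.

By (12), at least a constant multiple of $N$ indices have $w_j^\circ>1/\tau$. By (15), one of them has $|h_j|=O_P(L^{-7/2})$ and hence $w_j>0$. Evaluating (17) at this index gives $\hat\tau=\tau^\circ+O_P(\ell)$. Consequently,
$$
w_j=(z_j-\tau^\circ+O_P(\ell))_+,\qquad j\in T. \tag{18}
$$

**Step 3: The restricted solution solves the Lasso.** First take $j\notin K$ with $w_j=0$. By (17),
$$
Z_j^T\hat e=t_j+b(z_j-\tau^\circ)+O_P(\ell).
$$
This is at most $t_j$ for $j\in T$. It is strictly below $t_j$ for $j\notin T$, because then $z_j-\tau^\circ\le-1/(2\tau)$, while $\ell=o(1/\tau)$. It is strictly above $-t_j$, because $b(\tau^\circ-z_j)\le(2b+o_P(1))\sqrt{2\log p}$ and $b<1\le c$.

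Now take $l\in K$. We have $f^T\hat e=(t-b\hat\tau)/r=O_P(\sqrt L)$. Summing the second relation in (16) over $K$ shows that $m=f^T\hat e/k+O_P(1)$. Hence
$$
Z_l^T\hat e=\frac{t-b\tau}{kr}+O_P(1)=t-\frac{b}{kr}(\tau-\psi t)+O_P(1).
$$
Since $\tau/\sqrt{2\log p}\to\sqrt{1-1/(2d)}>\bar c\psi$, both $t-b\tau$ and $\tau-\psi t$ exceed a positive multiple of $\sqrt L$. Thus $0<Z_l^T\hat e<t_l$.

All KKT conditions hold, and they hold strictly outside $T$. All Lasso solutions share the same residual, so they are supported in $T$. As $Z_T$ has full column rank, the solution is unique. By (13) and (18), its support $\hat I$ satisfies
$$
\hat I\cap K=\emptyset,\qquad|\hat I\,\triangle\,S^\circ|=O_P(\sqrt nL^{-3/2}). \tag{19}
$$
This proves part (i).

**Step 4: The final regression.** Let $\bar v=v/\sigma_v$ and $\bar\eta=\eta/\sigma_\eta$. Write
$$
\bar D=D/\sigma_v=A_1f+\bar v,\qquad\bar Y=(Y-D\alpha^*)/\sigma_\eta=A_2f+\bar\eta,
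$$
where $A_1,A_2=O(\sqrt n)$. Let $x_j=(x_{j1},x_{j2})=(g_j^T\bar v,\ g_j^T\bar\eta)$, so that $\max_j|x_j|_2=O_P(\sqrt L)$.

Consider any $S\subseteq K^c$ whose size lies between two fixed positive multiples of $N$, and let $H=[\,f/|f|_2,\ G_S\,]$. By (11), $\|H^TH-I\|_2=O_P(\delta)$. Let $\nu$ be the vector in the span of $H$ with $f^T\nu=1$ and $g_j^T\nu=-\kappa$ for all $j\in S$. This vector is orthogonal to $Z_S$, whose span has codimension one in that of $H$. Therefore
$$
M_S=I_n-H(H^TH)^{-1}H^T+\nu\nu^T/|\nu|_2^2 .
$$

We have $|H^T\nu|_2=O_P(\sqrt N)$ and $|H^T\bar v|_2+|H^T\bar\eta|_2=O_P(\sqrt{NL})$. Replacing $(H^TH)^{-1}$ by the identity gives
$$
|\nu|_2^2=\kappa^2|S|(1+O_P(\delta)),\qquad\nu^T\bar D=A_1-\kappa\sum_{j\in S}x_{j1}+O_P(\delta N\sqrt L),
$$
and similarly for $\nu^T\bar Y$. Hence, uniformly in $S$,
$$
\bar D^TM_S\bar Y=\bar v^T\bar\eta+Q(S)+O_P(\delta NL), \tag{20}
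$$
where $\delta NL=o(\sqrt n)$ and
$$
Q(S)=\frac1{|S|}\Big(\sum_{j\in S}x_{j1}-\frac{A_1}\kappa\Big)\Big(\sum_{j\in S}x_{j2}-\frac{A_2}\kappa\Big)-\sum_{j\in S}x_{j1}x_{j2}.
$$
The same calculation shows that $\bar D^TM_S\bar D$ and $\bar Y^TM_S\bar Y$ equal $n+O_P(NL)$. Since $Q(S)=O_P(NL)$, the classical standard error is $\sigma_{\tilde\alpha}(1+o_P(1))$.

Let $S_1^\circ$ and $S_2^\circ$ be the sets $S^\circ$ for the two Lasso steps, and define $B_n=Q(S_1^\circ\cup S_2^\circ)/\sqrt n$. This variable does not depend on the penalties. Adding or removing one index changes $Q$ by $O_P(L)$. By (19),
$$
Q(\hat I_1\cup\hat I_2)=\sqrt nB_n+O_P(\sqrt{n/L}).
$$
Together with (20), this proves the expansion in (7).

**Step 5: The limit of $B_n$.** Define the unit vectors
$$
\mu_1=\operatorname{sgn}(\pi_0)\,\big(\rho,\sqrt{1-\rho^2}\big),\qquad\mu_2=\operatorname{sgn}(\gamma_0)\,(1,0).
$$
In Lasso step $i$, we have $z_j=\mu_i^Tx_j$. We claim that
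$$
\sum_{j\in S_i^\circ}|x_j-\tau_n\mu_i|_2^2=o_P(NL). \tag{21}
$$
The components along $\mu_i$ contribute at most $2|w^\circ|_2^2+2|S_i^\circ|(\tau^\circ-\tau_n)^2=o_P(NL)$. The orthogonal components have the form $g_j^T\varepsilon'$, where $\varepsilon'$ is standard normal and independent of $(G,\varepsilon)$. Since $S_i^\circ$ is a function of $(G,\varepsilon)$, their sum of squares has conditional mean $\sum_{j\in S_i^\circ}|g_j|_2^2=O_P(N)$. This proves (21).

Because $\mu_1\ne\mu_2$, (21) also implies $|S_1^\circ\cap S_2^\circ|=o_P(N)$. By the Cauchy–Schwarz inequality, we may therefore evaluate $Q$ as if the two sets were disjoint and $x_j=\tau_n\mu_i$ on $S_i^\circ$, with error $o_P(NL)$. The terms $A_1/\kappa$ and $A_2/\kappa$ are $o(N\sqrt L)$ and can be dropped with the same error. With $N_i=|S_i^\circ|$, we get
$$
Q(S_1^\circ\cup S_2^\circ)=-\frac{N_1N_2}{N_1+N_2}\,\tau_n^2\,(\mu_{11}-\mu_{21})(\mu_{12}-\mu_{22})+o_P(NL).
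$$
Here $-(\mu_{11}-\mu_{21})(\mu_{12}-\mu_{22})=\sqrt{1-\rho^2}\,\{\operatorname{sgn}(\pi_0\gamma_0)-\rho\}$. Substituting the sizes $N_i$ from Step 1 proves part (ii).

For part (iii), let $S=\hat I_1\cup\hat I_2$. The controls in the final regression span the same space as $[Z_K,G_S]$, whose Gram matrix is $I+O_P(\delta)$. Thus (20) holds for $M_{S\cup K}$ with $Q(S)$ replaced by $-\sum_{j\in S}x_{j1}x_{j2}$, and the denominator is again $n+O_P(NL)$. By (19) and (21),
$$
-\sum_{j\in S}x_{j1}x_{j2}=-N_1\tau_n^2\rho\sqrt{1-\rho^2}+o_P(NL).
$$
This gives the stated limit. ∎

### A.4 Proposition 3

The first claim follows from (6) and Proposition 1, which applies to every sequence of designs in the class.

For the second, use continuity to choose $r$ with $0<kr<1-\phi$ and $c\psi_k(1-kr)<\sqrt{1-1/(2d)}$. Draw the design of Assumption 3 with a deterministic $X_K$ satisfying $X_K^TX_K=nI_k$, and standardize its columns. The standardized design has $\max_j|a_j-kr|=o_P(1)$, so it belongs to $\mathcal X_n(k,\phi)$ with probability tending to one.

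By Remark 1 and Proposition 2, the unconditional coverage tends to zero. Markov's inequality then gives realizations in $\mathcal X_n(k,\phi)$ whose conditional coverage tends to zero. ∎

### A.5 Proposition 4

Let $t_0=\sqrt{2\log p}$, so that $t=ct_0$. Let $\Omega$ be the distance from $\varepsilon$ to $\{w:|Z^Tw|_\infty\le t_0\}$. By (8), $\mathbb E\Omega^2\le-2p\log(1-1/p)\le4$.

With $h=\hat\theta-\theta^*$, the KKT conditions and the definition of $\Omega$ give
$$
|Zh|_2^2\le\varepsilon^TZh+t(|\theta^*|_1-|\hat\theta|_1),\qquad\varepsilon^TZh\le\Omega|Zh|_2+t_0|h|_1 .
$$
Since $|\theta^*|_1-|\hat\theta|_1\le2|\theta^*|_1-|h|_1$, it follows that
$$
\tfrac12|Zh|_2^2+(c-1)t_0|h|_1\le\tfrac12\Omega^2+2t|\theta^*|_1 .
$$
In the rescaled model, $|\theta^*|_1=O(\sqrt n)$. Hence both $\mathbb E|Zh|_2^2$ and $\mathbb E\operatorname{rank}(Z_{\hat I})=\mathbb E\,\varepsilon^TZh$ are $O(\sqrt{n\log p})$. Lemma 2 applies with $R=O_P(\sqrt n(\log p)^{3/2})$. ∎

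### A.6 Proposition 5

Consider one step. With probability at least $1-1/p$, we have $\max_j|Z_j^TM_K\varepsilon|<2\sqrt{\log p}$. Let $t'$ be the first of $t,1.5t,1.5^2t,\dots$ with $t'\phi\ge2\sqrt{\log p}$. Then $t'=O(\sqrt{\log p})$.

By (10), the Lasso restricted to $K$ at penalty $t'$ satisfies the KKT conditions strictly outside $K$. The candidate support $I_0$ at $t'$ therefore lies in $K$, and $|M_{I_0}y|_2^2\le|\varepsilon|_2^2+kt'^2/\Lambda$. Comparing the retained set $I$ with $I_0$ gives
$$
|M_Iy|_2^2-|\varepsilon|_2^2+t^2\operatorname{rank}(Z_I)\le Ck\log p \tag{22}
$$
for a constant $C$.

The vector $M_IZ\theta^*$ lies in the range of $P_{I\cup K}-P_I$. Thus, for any $x\in(0,1)$,
$$
|M_Iy|_2^2-|\varepsilon|_2^2=|M_IZ\theta^*|_2^2+2\varepsilon^TM_IZ\theta^*-|P_I\varepsilon|_2^2\ge(1-x)|M_IZ\theta^*|_2^2-\frac1x|P_{I\cup K}\varepsilon|_2^2 .
$$
Since $c>1$, we can choose $x<1$ and $\vartheta>2$ with $\vartheta/x<2c^2$. Combining the last display with (9) and (22) yields
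$$
(1-x)|M_IZ\theta^*|_2^2+(2c^2-\vartheta/x)\operatorname{rank}(Z_I)\log p=O_P(k\log p).
$$
Hence $R=O_P(k\log p)$ for the union of the two retained sets, and Lemma 2 gives the result. The events used above do not depend on $t$, so the argument also applies when $t=(c+o_P(1))\sqrt{2\log p}$. ∎
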